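# THE FIRST-ORDER COST OF RANKING AND SELECTION WITH COVARIATES WITHOUT A MODEL FOR THE MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking and selection with covariates (R&S+C) uses offline simulation to build a rule that picks a system once a covariate is observed. For normal output and an atomless covariate distribution, we give a procedure that delivers a prescribed expected probability of good selection, $1-\alpha$, for all measurable mean functions. We then determine what this guarantee costs. If the covariate space is compact and the means and covariances are continuous, the least possible expected number of replications is asymptotic to $\bar T/(e\alpha)$ as $\alpha\to0$. Here $\bar T$ is the covariate average of the value of a sequential testing problem posed at a single covariate. The lower bound covers every adaptive design and every metamodel. An audited nearest-neighbor classifier matches it to within any prescribed factor greater than one, on all such problems at once. Fixing each design point's sample size before sampling there costs at least an extra factor of order $\log(1/\alpha)$.

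## 1 INTRODUCTION

A ranking and selection (R&S) procedure accepts a tolerance $\delta$ and a risk $\alpha$. It returns one of $p$ simulated systems, and the probability of good selection (PGS), meaning a mean within $\delta$ of the best, is at least $1-\alpha$. The user need not know anything about the means.

With a continuous covariate $\boldsymbol X$, the means become functions and the output becomes a classifier. A standard target is then *expected PGS*, which averages over both the experiment and $\boldsymbol X$. Shen et al. (2021) reach this target by assuming linear means. Keslin et al. (2022) seek the same guarantee under weaker assumptions. In place of fitting metamodels, which they call "weight then optimize" (WtO), they solve separate R&S problems at design points and classify by nearest neighbors, which they call "optimize then weight" (OtW). They prove consistency, argue that OtW allocates replications better, and leave finite-sample guarantees and experiment design open.

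Their proposal raises three questions. Can a prescribed $(\alpha,\delta)$ be guaranteed with no model for the means? What is the least effort with which any method can do so? Does sequential sampling at separate design points attain it?

We answer these questions for normal output and atomless covariate distributions. The guarantee is available at every $\alpha$ for all measurable means. On a continuous problem with a compact covariate space, its optimal expected cost is

$$\frac{1+o(1)}{e\,\alpha}\;\mathrm E\big[T(\vartheta(\boldsymbol X))\big]\qquad(\alpha\to0),$$

where $\vartheta(\boldsymbol x)$ holds the means and covariances at $\boldsymbol x$, and $T$ is defined in (3) below. A procedure of OtW type comes arbitrarily close to this constant. It spreads its replications in approximate proportion to $T$ times the covariate distribution. No metamodel can improve the constant while keeping the guarantee for all continuous problems, even when the metamodel happens to be correct. For independent systems with known variances, we bound $T$ on both sides by explicit quantities.

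The effort results fix the problem and let $\alpha\to0$. Dimension and smoothness then affect only the remainder, which may dominate at moderate $\alpha$. We count replications, not computation, and in the general case we prove that near-optimal local tests exist without giving a formula for them.

Section 2 reviews related work. Section 3 presents the procedure and proves its guarantees, and Section 4 evaluates the constant.

## 2 LITERATURE

Frequentist R&S+C procedures usually restrict either the means or the covariate space. Shen et al. (2021) assume linear means and leave nonparametric guarantees for future work. Du et al. (2024) study budget allocation for contextual selection. Ding et al. (2026) give stopping rules with an expected PGS guarantee for finitely many covariate values, with or without linear structure. In the bandit literature, Guan and Jiang (2018) assume smooth means, and Li et al. (2022) compete with a given policy class in average value.

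The closest work is Keslin et al. (2025). They prove that a design with a pointwise PGS guarantee exists, and they derive a post-experiment bound on the optimality gap with guaranteed coverage. That bound is an outcome of the experiment. Here the gap is prescribed, and effort is compared with that of every other valid procedure.

Without covariates, the optimal effort is a characteristic time multiplied by $\log(1/\alpha)$ (Garivier and Kaufmann 2016, 2021; Degenne and Koolen 2019). Theorem 1 is the counterpart for a continuous covariate, where $1/(e\alpha)$ replaces the logarithm.

Several of our tools are borrowed. Learning a candidate and then verifying it appears in Angluin (1988) and Karnin (2016). Tests that may never stop are treated by Robbins (1970), and Lorden (1977) balances their cost against their stopping probability for simple hypotheses. Our audit is related to searches for a rare population (Lai et al. 2011; Gong and Sellke 2023). The compactness argument for sequential rules goes back to Wald (1950), and the nearest-neighbor argument to Stone (1977). Randomizing a regression function at a fine scale is a familiar route to lower bounds in distribution-free inference; see Barber (2020).

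## 3 R&S+C AS CLASSIFICATION WITH AN AUDIT

Fix $p\ge2$ and $\delta>0$. A *configuration* is a pair $\theta=(\mu,\Sigma)$ in $\Theta=\mathbb R^p\times\mathscr V$, where $\mathscr V$ is a known nonempty convex set of positive definite matrices. A single diagonal matrix describes independent systems with known variances. The set of all positive definite matrices describes unknown variances with common random numbers. Let

$$\Delta_j(\theta)=\max_i\mu_i-\mu_j,\qquad B_j=\{\theta\in\Theta:\Delta_j(\theta)>\delta\}.$$

A *problem* is a Borel map $\vartheta$ from the covariate space $\mathscr X$ to $\Theta$. A *call* at $\boldsymbol x$ simulates a nonempty set $S$ of systems once and costs $|S|$ replications. A *procedure* chooses calls adaptively, possibly with randomization, and returns a classifier $\widehat j(\cdot)$ after $N$ replications in total. It is *$\alpha$-valid* for a class of problems if, on each of them, it stops almost surely and

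$$\Pr\{\vartheta(\boldsymbol X)\in B_{\widehat j(\boldsymbol X)}\}\le\alpha, \tag{1}$$

where $\boldsymbol X\sim F$ is independent of the experiment. This is the expected PGS guarantee.

### 3.1 Auditing Without Noise

Suppose that one query reveals whether a classifier selects well at $\boldsymbol x$. Query a Poisson number of covariates from $F$, with mean $M$, and release the classifier only if no bad selection is found. A classifier that is bad on a set of probability $b$ is released with probability $e^{-Mb}$. Its contribution to (1) is therefore

$$be^{-Mb}\le\frac1{eM}. \tag{2}$$

Thus $M=1/(e\alpha)$ suffices, however the classifier was built. An imperfect query can also be used. If it exposes a bad selection only with probability $1/c$, we visit $c$ times as many covariates. What matters is the cost per unit of detection probability.

### 3.2 Auditing With Noise

An *audit* $\pi$ is a possibly randomized rule for sampling at one covariate. It makes at least one call, and after each call it either stops or chooses the next set $S$. Let $\tau$ be its number of calls and $W$ its number of replications. Stopping means that the audit has no objection. Put

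$$D_\pi(\lambda)=\Pr\nolimits_\lambda\{\tau=\infty\},\qquad W_\pi(\theta)=\mathrm E_\theta W.$$

For a probability vector $q$ on the systems, let $b(q,\lambda)=\sum_jq_jI(\lambda\in B_j)$. A *plan* is a triple $(c,q,\pi)$ with $c>0$ and

$$cD_\pi(\lambda)\ge b(q,\lambda)\quad\text{for all }\lambda\in\Theta.$$

Define

$$T(\theta)=\inf\{cW_\pi(\theta):(c,q,\pi)\text{ is a plan}\},\qquad \bar T=\int T(\vartheta(\boldsymbol x))\,F(d\boldsymbol x). \tag{3}$$

For every $q$, some $\lambda$ has $b(q,\lambda)\ge1/2$. Hence every plan has $c\ge1/2$, and $T\ge1/2$.

The algorithm has three components.

**The $t$-audit.** Fix a nonempty set $J$ of systems and $\beta\in(0,1/2]$. The audit $\mathsf t(J,\beta)$ calls all $p$ systems repeatedly. It stops at the first $n\ge2$ for which

$$\bar Y_j-\bar Y_i+t_nS_{ij}/\sqrt n<\delta\quad\text{for all }i\in J,\ j\ne i.$$

Here $S_{ij}^2$ is the sample variance of the differences, and $t_n$ is the upper $\beta/(n(n-1))$ quantile of Student's distribution with $n-1$ degrees of freedom.

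**A library of plans.** Fix $\eta\in(0,1)$. By Lemma 3(a) below, each $\theta^0\in\Theta$ has a radius $r>0$ and a plan such that

$$cW_\pi(\theta)\le(1+\eta)T(\theta)\quad\text{for all }\theta\in\Theta\text{ with }\|\theta-\theta^0\|<2r. \tag{4}$$

Choose a sequence of the open Euclidean balls with center $\theta^0$ and radius $r$ that covers $\Theta$. An estimate $\widehat\theta$ receives the plan of the first ball containing it, or the first plan if there is no such ball. The library depends on neither $F$ nor $\vartheta$.

**Training of size $m$.** Draw $m$ design points independently from $F$, and call all systems $m$ times at each. Let $\widehat\theta_i$ be the sample mean and covariance at the $i$th point. Let $i(\boldsymbol x)$ index the design point nearest to $\boldsymbol x$ in Euclidean distance, with ties broken by the lexicographic order of the points.

---

**Algorithm 1** Audited nearest-neighbor classifier

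**Input:** $\alpha,\eta\in(0,1)$. Set $\alpha_1=\alpha/(1+\eta)$, $\alpha_2=\alpha-\alpha_1$ and $M=1/(e\alpha_1)$. Every step uses fresh calls.

1. **Train** with size $m=\lceil\alpha^{-1/3}\rceil$. Let $(c_i,q_i,\pi_i)$ be the plan assigned to $\widehat\theta_i$.
2. **Audit.** Generate a Poisson process with intensity $Mc_{i(\boldsymbol x)}F(d\boldsymbol x)$, and run $\pi_{i(\boldsymbol x)}$ at each of its points $\boldsymbol x$. If all audits stop within a total of $\alpha^{-2}$ replications, draw labels $R_i\sim q_i$ and **return** $\widehat j(\boldsymbol x)=R_{i(\boldsymbol x)}$. Otherwise abandon this step at that budget.
3. **Fall back.** For $k=2,3,\ldots$:
   - Train with size $k$. Let $\widehat j_k(\boldsymbol x)$ be the system with the largest sample mean at the design point nearest to $\boldsymbol x$.
   - Draw $n_k=\lceil32\alpha_2^{-1}\log(2^k/\alpha_2)\rceil$ covariates from $F$. At each such $\boldsymbol x$, run $\mathsf t(\{\widehat j_k(\boldsymbol x)\},1/2)$ for at most $k$ calls, and flag $\boldsymbol x$ if it has not stopped.
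   - If at most $n_k\alpha_2/8$ covariates are flagged, **return** $\widehat j_k$.

---

The Poisson process can be generated by thinning, so the algorithm needs only draws from $F$.

### 3.3 Guarantees and Optimal Effort

We use the following assumptions. The third is needed only for statements about effort.

**(A1):** $F$ has no atoms, its support is $\mathscr X\subseteq\mathbb R^d$, and it can be sampled.

**(A2):** Given the past, a call at $\boldsymbol x\in\mathscr X$ returns the coordinates in $S$ of a normal vector with parameters $\vartheta(\boldsymbol x)$.

**(A3):** $\mathscr X$ is compact and $\vartheta$ is continuous.

**Theorem 1** Assume (A1) and (A2).

(a) For all $\alpha,\eta\in(0,1)$, Algorithm 1 is $\alpha$-valid for all problems.

(b) If $\vartheta$ satisfies (A3), then as $\alpha\to0$ with $\eta$ and $\vartheta$ fixed, Algorithm 1 has

$$\mathrm E_\vartheta N\le(1+\eta)^2\frac{\bar T}{e\alpha}+O(\alpha^{-2/3}).$$

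(c) If $\vartheta$ satisfies (A3), then every family of procedures that are $\alpha$-valid for all continuous problems has

$$\liminf_{\alpha\to0}\alpha\,\mathrm E_\vartheta N\ge\bar T/e.$$

Consequently, under (A3), the infimum of $\mathrm E_\vartheta N$ over $\alpha$-valid procedures is asymptotic to $\bar T/(e\alpha)$. This holds whether validity is required for all problems or only for continuous ones.

The procedures in (c) may be tailored to $F$ and $\vartheta$.

The proof uses one standard inequality and six lemmas. Suppose $W_\pi(\theta)<\infty$, and let $L(\lambda)$ be the likelihood ratio of $\lambda$ to $\theta$ for the audit's data. Change of measure and Wald's identity give

$$D_\pi(\lambda)=1-\mathrm E_\theta L(\lambda)\le-\mathrm E_\theta\log L(\lambda)=\mathrm E_\theta\sum_{n\le\tau}\mathrm{KL}_{S_n}(\theta,\lambda), \tag{5}$$

where $\mathrm{KL}_S$ is the Kullback–Leibler divergence for one call of $S$. Below, $C$ denotes a finite constant that may change from line to line.

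**Lemma 1** The audits form a compact metrizable space with the following property. For each finite sequence $s=(S_1,\ldots,S_k)$, the probability $P^\pi_\theta(s)$ that the first $k$ calls are $s$ is jointly continuous in $(\pi,\theta)$. Moreover, $D_\pi(\theta)$ is jointly upper semicontinuous and $W_\pi(\theta)$ is jointly lower semicontinuous.

*Proof.* Let $r_s(y)$ be the probability, over the audit's randomization, that it makes the calls $s$ when the first $k-1$ outputs are $y$. Then

$$0\le r_s\le1,\qquad\sum_Sr_{(S)}=1,\qquad\sum_Sr_{(s,S)}\le r_s.$$

Conversely, any family satisfying these relations almost everywhere defines an audit, which after $s$ calls $S$ with probability $r_{(s,S)}/r_s$. Identify audits with such families. They form a closed subset of a countable product of unit balls of $L^\infty$, each compact and metrizable in the weak-$*$ topology.

Now $P^\pi_\theta(s)$ is the integral of $r_s$ against a normal density that is $L^1$-continuous in $\theta$, which gives joint continuity. The last claims follow from

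$$D_\pi(\theta)=\inf_k\sum_{s\text{ of length }k}P^\pi_\theta(s),\qquad W_\pi(\theta)=\sum_k\ \sum_{s\text{ of length }k}|S_k|\,P^\pi_\theta(s).\qquad\square$$

**Lemma 2** If $\lambda\in B_i$ for some $i\in J$, then $\mathsf t(J,\beta)$ has $D(\lambda)\ge1-\beta$. If $\max_{i\in J}\Delta_i(\theta)\le\delta-\gamma$ with $\gamma>0$, and all variances are at most $v$, then $\Pr_\theta\{\tau>n\}\le Ce^{-n/C}$, where $C$ depends only on $\gamma,v,\beta,p$.

*Proof.* In the first case some mean difference $\mu_j-\mu_i$ exceeds $\delta$. Stopping at $n$ requires its centered $t$ statistic to fall below $-t_n$, and $\sum_{n\ge2}\beta/(n(n-1))=\beta$.

For the second case, a Student variable with $n-1$ degrees of freedom exceeds $a\sqrt n$ with exponentially small probability for each $a>0$. Hence $t_n/\sqrt n\to0$. For large $n$, the stopping condition thus holds whenever all sample differences are within $\gamma/2$ of their means and all $S_{ij}^2\le8v$. Normal and chi-squared tail bounds finish the proof. $\square$

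**Lemma 3** (a) The function $T$ is finite and continuous. For every $\theta^0\in\Theta$ and $\eta>0$, some plan and radius satisfy (4).

(b) If $0<t<T(\theta^0)$, there is a finitely supported measure $\nu$ on $\Theta$ such that

$$\min_j\nu(B_j)\ge t,\qquad\int D_\pi\,d\nu\le W_\pi(\theta^0)\quad\text{for every audit }\pi. \tag{6}$$

*Proof.* (a) Take $c=2$, a point mass $q$ at a best system $i$, and $\mathsf t(\{i\},1/2)$. By Lemma 2 this plan has finite cost, so $T$ is finite.

Let $\theta_n\to\theta^0$, and take plans whose costs at $\theta_n$ are bounded. Since $W\ge1$, their multipliers $c$ are bounded. By Lemma 1, a subsequence converges to a plan whose cost at $\theta^0$ is at most the lower limit of these costs. Thus $T$ is lower semicontinuous.

Next take a plan $(c,q,\pi)$ that is nearly optimal at $\theta^0$, and let $J$ be the support of $q$. We claim that

$$\Delta_i(\theta^0)<\delta\quad\text{for every }i\in J. \tag{7}$$

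Otherwise, lowering $\mu_i$ by any $u>0$ gives a configuration in $B_i$. Then (5) gives $q_i\le Cu^2cW_\pi(\theta^0)$ for every $u>0$, which is impossible. The same argument proves (7) for every plan of finite cost.

Modify $\pi$ so that, if it would make call $k+1$, it switches to a fresh $\mathsf t(J,\beta)$. If $b(q,\lambda)>0$, the new audit never stops with probability at least $(1-\beta)D_\pi(\lambda)$. It therefore forms a plan with multiplier $c/(1-\beta)$. By (7) and Lemma 2, its cost for $\theta$ near $\theta^0$ is at most

$$\frac c{1-\beta}\Big(\mathrm E_\theta[\text{replications in the first }k\text{ calls of }\pi]+C_\beta\Pr\nolimits^\pi_\theta\{\tau>k\}\Big),$$

where $C_\beta$ does not depend on $k$. This expression is continuous in $\theta$. At $\theta^0$ it is arbitrarily close to $cW_\pi(\theta^0)$ if we take $\beta$ small and then $k$ large. This proves upper semicontinuity and, together with lower semicontinuity, (4).

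(b) Let $\mathscr K$ consist of all triples with $0\le c\le t$ and $cW_\pi(\theta^0)\le t$, where $0\cdot\infty=0$. By Lemma 1, $\mathscr K$ is compact and each function $g_\lambda=cD_\pi(\lambda)-b(q,\lambda)$ is upper semicontinuous. No member of $\mathscr K$ is a plan, so the open sets $\{g_\lambda<0\}$ cover $\mathscr K$. Take a finite subcover, indexed by $\lambda_1,\ldots,\lambda_n$.

Let $G\subset\mathbb R^n$ be the set of vectors that are coordinatewise at most $(g_{\lambda_1},\ldots,g_{\lambda_n})$ for some member of $\mathscr K$. This set is closed and omits $0$. It is also convex. Indeed, to combine two triples with weights $a$ and $1-a$, average their $c$'s and $q$'s and run the first audit with probability $ac_1/(ac_1+(1-a)c_2)$, choosing arbitrarily if the denominator vanishes.

Separation gives a vector $w$ with $\sup_{u\in G}w\cdot u<0$, and $w\ge0$ because $G$ is closed downward. Regard $w$ as a measure on $\{\lambda_1,\ldots,\lambda_n\}$. Since $q$ is unrestricted in $\mathscr K$,

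$$c\int D_\pi\,dw<w_0:=\min_jw(B_j)\quad\text{throughout }\mathscr K.$$

In particular $w_0>0$. Put $\nu=tw/w_0$. When $W_\pi(\theta^0)$ is finite, the choice $c=t/W_\pi(\theta^0)$ gives (6). $\square$

**Lemma 4** For every problem, training of size $m$ gives $\widehat\theta_{i(\boldsymbol X)}\to\vartheta(\boldsymbol X)$ in probability. Under (A3), for each $\rho>0$,

$$\Pr\Big\{\sup_{\boldsymbol x\in\mathscr X}\|\widehat\theta_{i(\boldsymbol x)}-\vartheta(\boldsymbol x)\|\ge\rho\Big\}\le Ce^{-m/C}.$$

*Proof.* Among distinct points in $\mathbb R^d$, each is the nearest neighbor of at most $3^d$ others, since the directions to those others are at least $60^\circ$ apart. By exchangeability, the design point nearest to $\boldsymbol X$ lies in a Borel set $A$ with probability at most $3^dF(A)$. Its distance from $\boldsymbol X$ tends to zero in probability. By Lusin's theorem, $\vartheta$ is uniformly continuous and bounded on a compact set whose complement has arbitrarily small probability. Consistency of sample moments gives the first claim.

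Under (A3), cover $\mathscr X$ by finitely many small balls centered in $\mathscr X$. Each has positive probability, so each contains a design point except with exponentially small probability. Uniform continuity, exponential tail bounds for normal sample moments, and a union bound over the $m$ points give the second claim. $\square$

The last two lemmas serve the lower bound. Let $\nu$ be a finitely supported measure of mass $s$, let $\varepsilon s<1$, and suppose $W_\pi(\theta)<\infty$. Define

$$\Lambda=\int L(\lambda)\,\nu(d\lambda),\qquad\mathcal I_\varepsilon(\pi,\theta,\nu)=-\mathrm E_\theta\log(1-\varepsilon s+\varepsilon\Lambda).$$

This is the evidence that $\pi$ gathers against a rare replacement of $\theta$ by a configuration drawn from $\varepsilon\nu$. It is convex in $\nu$.

**Lemma 5** Suppose $\nu$ satisfies (6), and let $\eta>0$. For all $\theta$ near $\theta^0$ and all sufficiently small $\varepsilon$,

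$$\mathcal I_\varepsilon(\pi,\theta,\nu)\le(1+\eta)\,\varepsilon\,W_\pi(\theta)$$

simultaneously for all audits with $W_\pi(\theta)<\infty$.

*Proof.* Otherwise there are $\theta_n\to\theta^0$, $\varepsilon_n\to0$ and audits $\pi_n$ that violate the bound. Write $\mathcal I_n$ and $W_n$ for the corresponding quantities. By Lemma 1 we may assume $\pi_n\to\pi$.

Choose $\gamma\in(0,1]$ so small that the one-call likelihood ratios, for the finitely many $\lambda$ in the support of $\nu$, have bounded moments of order $1+\gamma$ near $\theta^0$. This is possible for nondegenerate normal laws. For fixed $k$ and large $n$, iterated conditioning gives $\mathrm E_{\theta_n}[\Lambda^{1+\gamma};\tau\le k]\le C_k$.

We have $1-\varepsilon s+\varepsilon\Lambda\ge(1-\varepsilon s)(1+\varepsilon\Lambda)$. Also $\log(1+z)\ge\max\{0,z-z^{1+\gamma}\}$ for $z\ge0$. Hence

$$\frac{\mathcal I_n}{\varepsilon_n}\le\frac{-\log(1-\varepsilon_ns)}{\varepsilon_n}-\int\Pr\nolimits_\lambda^{\pi_n}\{\tau\le k\}\,\nu(d\lambda)+C_k\varepsilon_n^\gamma.$$

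Let $n\to\infty$ and then $k\to\infty$. Lemma 1 and (6) give

$$\limsup_n\frac{\mathcal I_n}{\varepsilon_n}\le\int D_\pi\,d\nu\le\min\{s,\ \liminf_nW_n\}.$$

Since $W_n\ge1$, this contradicts $\mathcal I_n/\varepsilon_n>(1+\eta)W_n$. $\square$

An arbitrary procedure may interleave and revisit its design points, but it still induces an audit at each. Number its distinct design points $\boldsymbol x_1,\boldsymbol x_2,\ldots$ in order of first use. Generate the outputs at the $i$th point from the $i$th of a sequence of independent streams of standard normal vectors. For a fixed problem, condition on the procedure's randomization and on every stream except the $i$th. This determines whether an $i$th point is used and where it is. Each further call there depends only on the earlier outputs there. We call the resulting rule the *induced audit*. It stops when the procedure will never call that point again.

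**Lemma 6** Assume (A1)–(A3), and take a procedure that is $\alpha$-valid for all continuous problems. For finitely many $l$, let $v_l:\mathscr X\to[0,\infty)$ and $\lambda_l:\mathscr X\to\Theta$ be continuous. Let $\nu_{\boldsymbol x}$ put mass $v_l(\boldsymbol x)$ at $\lambda_l(\boldsymbol x)$, and set

$$s(\boldsymbol x)=\sum_lv_l(\boldsymbol x),\qquad t=\int\min_j\nu_{\boldsymbol x}(B_j)\,F(d\boldsymbol x).$$

Suppose that $t>0$ and that $\varepsilon=e\alpha/t$ satisfies $\varepsilon\max_{\boldsymbol x}s(\boldsymbol x)<1$. Suppose also that, at every $\boldsymbol x$, every induced audit of finite cost satisfies

$$\mathcal I_\varepsilon(\pi,\vartheta(\boldsymbol x),\nu_{\boldsymbol x})\le\kappa\,\varepsilon\,W_\pi(\vartheta(\boldsymbol x)).$$

Then $\mathrm E_\vartheta N\ge t/(\kappa e\alpha)$.

*Proof.* We may assume $\mathrm E_\vartheta N<\infty$. Extend the $v_l$ to continuous nonnegative functions on $\mathbb R^d$. Partition $\mathbb R^d$ into cubes of side $u$, using a uniformly shifted grid. For small $u$, independently give each cube that meets $\mathscr X$ the mark $l$ with probability $\varepsilon v_l(\text{its center})$, and otherwise leave it unmarked. On a cube with mark $l$, replace $\vartheta$ by $(1-\psi)\vartheta+\psi\lambda_l$. Here $\psi$ is a smooth $[0,1]$-valued function, supported inside the cube, that equals one on a concentric cube of side $u(1-u)$.

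The resulting random problem $\vartheta_u$ is continuous, and it takes values in $\Theta$ by convexity. Fix finitely many distinct points. As $u\to0$, they lie in different inner cubes with probability tending to one. Their marks are then independent, with probabilities tending to the values of $\varepsilon v_l$ at those points.

Let $L_i(\lambda)$ be the likelihood ratio of $\lambda$ to $\vartheta(\boldsymbol x_i)$ for the data at $\boldsymbol x_i$. Let $\mathrm E_u$ average over $\vartheta_u$. Validity and change of measure give

$$\alpha\ge\mathrm E_\vartheta\int\mathrm E_u\Big[I\big(\vartheta_u(\boldsymbol x)\in B_{\widehat j(\boldsymbol x)}\big)\prod_iL_i(\vartheta_u(\boldsymbol x_i))\Big]F(d\boldsymbol x).$$

The design is finite and $F$ has no atoms, so almost every $\boldsymbol x$ differs from all the $\boldsymbol x_i$. Fatou's lemma as $u\to0$ therefore yields

$$\alpha\ge\mathrm E_\vartheta\Big[Z\int\varepsilon\nu_{\boldsymbol x}(B_{\widehat j(\boldsymbol x)})F(d\boldsymbol x)\Big]\ge\varepsilon t\,\mathrm E_\vartheta Z,\qquad Z=\prod_i\Big(1-\varepsilon s(\boldsymbol x_i)+\varepsilon\int L_i\,d\nu_{\boldsymbol x_i}\Big).$$

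For each $i$, condition as in the definition of the induced audit. The $i$th factor of $Z$ is bounded below by a positive constant and has conditional mean at most one. Its logarithm thus has bounded conditional absolute mean, and since $\mathrm E_\vartheta N<\infty$ we may sum over $i$. The hypothesis gives $-\mathrm E_\vartheta\log Z\le\kappa\varepsilon\mathrm E_\vartheta N$. By Jensen's inequality,

$$\alpha\ge\varepsilon t\exp\{-\kappa\varepsilon\mathrm E_\vartheta N\}.$$

Since $\varepsilon t=e\alpha$, we obtain $\kappa\varepsilon\mathrm E_\vartheta N\ge1$. $\square$

*Proof of Theorem 1.* (a) Condition on Step 1, and let $\bar b=\int b(q_{i(\boldsymbol x)},\vartheta(\boldsymbol x))F(d\boldsymbol x)$. Without the budget, the number of audits in Step 2 that never stop would be Poisson with mean

$$M\int c_{i(\boldsymbol x)}D_{\pi_{i(\boldsymbol x)}}(\vartheta(\boldsymbol x))F(d\boldsymbol x)\ge M\bar b.$$

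The labels are drawn independently of the audits. By (2), Step 2 contributes at most $\bar be^{-M\bar b}\le\alpha_1$ to (1).

In round $k$ of Step 3, suppose $\widehat j_k$ is bad on a set of probability above $\alpha_2/2$. By Lemma 2, each covariate is flagged with probability at least $\alpha_2/4$. By Chernoff's bound, the classifier is returned with probability at most $e^{-n_k\alpha_2/32}\le\alpha_22^{-k}$. These probabilities sum to at most $\alpha_2/2$. Any other classifier errs with probability at most $\alpha_2/2$. So Step 3 contributes at most $\alpha_2$.

It remains to prove termination. Let $\phi_k$ be the unconditional probability that a given covariate is flagged in round $k$. By Lemma 4, the gap of $\widehat j_k(\boldsymbol X)$ is at most $\delta/2$ with probability tending to one. Lemma 2 and dominated convergence then give $\phi_k\to0$. By Markov's inequality, round $k$ fails to return with probability at most $8\phi_k/\alpha_2$, which tends to zero.

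(b) Under (A3), Lemmas 2 and 4 give $\phi_k\le Ce^{-k/C}$. Once Step 3 starts, it reaches round $k+1$ with probability at most $\min\{1,C\alpha^{-1}e^{-k/C}\}$. Round $k$ costs at most $pk^2+pkn_k$. So the expected cost of Step 3, given that it starts, is $O(\alpha^{-1}\log^3(1/\alpha))$.

The compact set $\vartheta(\mathscr X)$ is covered by the first $k_0$ library balls for some $k_0$. Choose $\rho>0$ below all their radii, and so small that they also cover the $\rho$-neighborhood of $\vartheta(\mathscr X)$. Let $\mathscr E$ be the event that the uniform training error in Step 1 is below $\rho$. On $\mathscr E$, inequality (4) applies to the plan used at every $\boldsymbol x$, with $\theta=\vartheta(\boldsymbol x)$. The conditional expected cost of Step 2, even without its budget, is then at most

$$M(1+\eta)\bar T=(1+\eta)^2\bar T/(e\alpha).$$

By Markov's inequality, the budget is exhausted on $\mathscr E$ with probability $O(\alpha)$. By Lemma 4, $\Pr(\mathscr E^c)$ vanishes faster than any power of $\alpha$. Hence Step 2 contributes $o(1)$ on $\mathscr E^c$, and Step 3 contributes $O(\log^3(1/\alpha))$ overall. Step 1 costs $pm^2=O(\alpha^{-2/3})$.

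(c) Fix $\eta\in(0,1/2)$. For each $\boldsymbol x^0\in\mathscr X$, apply Lemma 3(b) at $\vartheta(\boldsymbol x^0)$ with $t=(1-\eta)T(\vartheta(\boldsymbol x^0))$. By continuity of $T$ and Lemma 5, the resulting measure $\nu$ satisfies

$$\min_j\nu(B_j)\ge(1-2\eta)T(\vartheta(\boldsymbol x)),\qquad\mathcal I_\varepsilon(\pi,\vartheta(\boldsymbol x),\nu)\le(1+\eta)\varepsilon W_\pi(\vartheta(\boldsymbol x))$$

for all $\boldsymbol x$ near $\boldsymbol x^0$, all small $\varepsilon$ and all audits of finite cost.

Cover $\mathscr X$ by finitely many such neighborhoods. Combine their measures, using a continuous partition of unity, to obtain $\nu_{\boldsymbol x}$. Both inequalities survive convex combinations. For small $\alpha$, Lemma 6 therefore applies with $\kappa=1+\eta$ and $t\ge(1-2\eta)\bar T$. Let $\eta\to0$. $\square$

**Remark 1** The proof of (b) identifies an asymptotically near-optimal design. On $\mathscr E$, the expected audit effort has density between $MT(\vartheta(\boldsymbol x))$ and $(1+\eta)MT(\vartheta(\boldsymbol x))$ with respect to $F$, before the budget is applied.

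**Remark 2** The alternatives $\lambda_l$ used for (c) are constant. So if $\vartheta$ is infinitely differentiable, (c) also holds for procedures that are valid only for infinitely differentiable problems. Smoothness without quantitative bounds saves nothing at first order.

**Remark 3** Expected PGS cannot be replaced by pointwise PGS. Fix a continuous problem and a procedure that stops almost surely. Only countably many points have a positive probability of entering its design, so choose $\boldsymbol x^0\in\mathscr X$ outside them. Some system is selected at $\boldsymbol x^0$ with probability at most $1/p$. Make it the only good system there by a continuous change within a small ball. As the ball shrinks, the probability of sampling in it tends to zero. Hence no pointwise guarantee above $1/p$ holds for all continuous problems.

### 3.4 The Need for Sequential Replication

Keslin et al. (2022) argue that OtW benefits from running a sequential procedure, such as that of Kim and Nelson (2001), at each design point. For a guarantee without a model, local sequential sampling changes the order of the cost.

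**Theorem 2** Assume (A1)–(A3). There are positive constants $c_0,K,\alpha_0$, depending only on $\vartheta$ and $\delta$, such that the following holds for $\alpha\le\alpha_0$ and every procedure that is $\alpha$-valid for all continuous problems.

(a) If it makes at most $R$ calls at each design point, then $\mathrm E_\vartheta N\ge c_0e^{-KR}\alpha^{-2}$.

(b) If it fixes the total number of calls at each design point before the first call there, then $\mathrm E_\vartheta N\ge c_0\alpha^{-1}\log(1/\alpha)$.

In both cases the design points may be chosen adaptively.

*Proof.* Choose $a>\delta+\max_{j,\boldsymbol x}\Delta_j(\vartheta(\boldsymbol x))$. For $l=1,2$, obtain $\lambda_l(\boldsymbol x)$ from $\vartheta(\boldsymbol x)$ by adding $a$ to the $l$th mean, and put $v_l=1$. In Lemma 6 we then have $s=2$, $t=1$ and $\varepsilon=e\alpha$. Take $\varepsilon\le1/4$.

By compactness, every one-call likelihood ratio has second moment at most $e^K$ for some $K>0$. If $\tau\le n$, then $\mathrm E\Lambda=2$ and $\mathrm E\Lambda^2\le4e^{Kn}$. Using $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$, and also $\mathcal I_\varepsilon\le-\log(1-2\varepsilon)$, we get

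$$\mathcal I_\varepsilon\le\min\{4\varepsilon^2e^{Kn},\,4\varepsilon\}.$$

For (a), apply Lemma 6 with $\kappa=4\varepsilon e^{KR}$.

For (b), each induced audit has a deterministic length $n\le W$. If $Kn\le\frac12\log(1/\varepsilon)$, then $\mathcal I_\varepsilon\le4\varepsilon^{3/2}\le4\varepsilon/\log(1/\varepsilon)$. Otherwise $\mathcal I_\varepsilon\le8K\varepsilon n/\log(1/\varepsilon)$. Apply Lemma 6 with $\kappa=(4+8K)/\log(1/\varepsilon)$. $\square$

## 4 ANALYTICAL EVALUATION

In this section the systems are independent with known variances, so $\mathscr V=\{\operatorname{diag}(\sigma_1^2,\ldots,\sigma_p^2)\}$. Define

$$T^\star(\theta)=\min_{i:\Delta_i<\delta}\ \min_{n\in(0,\infty)^p}\Big\{\sum_jn_j:\ \frac{\sigma_i^2}{n_i}+\frac{\sigma_j^2}{n_j}\le\frac{(\mu_i-\mu_j+\delta)^2}2\text{ for all }j\ne i\Big\}.$$

This is the characteristic time of Garivier and Kaufmann (2021) for good selection without covariates, written for unequal variances. Also put

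$$\ell_j=\frac{2\sigma_j^2}{(\Delta_j+\delta)^2},\qquad H=\sum_j\ell_j,\qquad h=\max_j\ell_j.$$

**Theorem 3** For independent systems with known variances, the following hold.

(a) At every configuration,

$$T^\star-2\sqrt{hT^\star}\ \le\ H-h\ \le\ T\ \le\ \big(\sqrt{T^\star}+\sqrt p\big)^2.$$

(b) If $p=2$, or if only one system has $\Delta_i<\delta$, then $T\ge T^\star$.

(c) Assume (A1)–(A3), and let $t=\int(H-h)(\vartheta(\boldsymbol x))F(d\boldsymbol x)$. Whenever $e\alpha\max_{\boldsymbol x}H(\vartheta(\boldsymbol x))<t$, every procedure that is $\alpha$-valid for all continuous problems has $\mathrm E_\vartheta N\ge t/(e\alpha)$.

By (a), $T/T^\star\to1$ whenever $\max\{p,h\}/T^\star\to0$. Part (c) involves no limit in $\alpha$.

*Proof. Upper bound in (a).* We construct a plan. Let $i$ and $(n_j)$ attain $T^\star$. Put $v_j=\sigma_j^2/n_j$, $g_j=\mu_i-\mu_j+\delta$ and $g=\min_{j\ne i}g_j$. All constraints are tight, so $v_i+v_j=g_j^2/2$. For $b>0$ and $j\ne i$, define

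$$k=\frac{v_i}g,\quad A=\frac bg,\quad k_j=\frac{v_j}{g_j},\quad A_j=\frac b{v_j}\Big(\frac{g_j}2-k\Big),\quad C_j=\frac{v_i^2}{v_j}\Big(\frac1g-\frac1{g_j}\Big).$$

Then $C_j\ge0$, and $A_j>0$ because $k<g/2$.

Center the outputs of each system $j$ at $\mu_j$, divide their partial sums by $\sigma_j^2$, and interpolate with independent Brownian bridges. Reverse the sign for system $i$. This gives independent unit-variance Brownian motions $\xi_j$, and observing $\xi_j$ up to time $u$ takes $\lceil\sigma_j^2u\rceil$ replications. If the true means are $\lambda$, the drifts are $a=\mu_i-\lambda_i$ for system $i$ and $z_j=\lambda_j-\mu_j$ for the others.

The audit first runs $\xi_i$ until the time $u_i$ at which it meets the line $ku-A$. It then runs each other $\xi_j$ until the time $u_j$ at which it meets the line $k_ju-A_j-C_ju_i$. Under $\theta$,

$$\mathrm Eu_i=A/k=b/v_i,\qquad\mathrm Eu_j=(A_j+C_jb/v_i)/k_j=b/v_j.$$

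Hence $W_\pi(\theta)\le bT^\star+p$.

If $\lambda\in B_i$, then $a+z_j>g_j$ for some $j\ne i$. Put $w=\max\{z_j-k_j,0\}$ and $y=a-k$. The Brownian first-passage formulas give

$$\Pr\{u_j<\infty\mid u_i\}=e^{-2w(A_j+C_ju_i)},\qquad\mathrm E[e^{-\zeta u_i};u_i<\infty]=e^{-A(y+\sqrt{y^2+2\zeta})}\quad(\zeta\ge0).$$

So the audit stops with probability at most $e^{-\Psi}$, where

$$\Psi=2A_jw+A\big(y+\sqrt{y^2+4C_jw}\big).$$

This is nondecreasing in $y$, and $y\ge g_j-k_j-k-w$. It suffices to bound $\Psi$ at that value of $y$. With $a_j=2v_i/g_j$, that value is $y=a_j-k-(w-k_j)$.

Let $\rho=1-2A_j/A$. Substituting the definitions gives

$$4C_jk_j=a_j(2k-a_j),\qquad k(1-\rho)=a_j-2C_j.$$

Since $A_j>0$ and $a_j\le2k$, we have $|\rho|\le1$. The two identities also give

$$y^2+4C_jw=k^2+2k\rho(w-k_j)+(w-k_j)^2\ge\big(k+\rho(w-k_j)\big)^2.$$

Therefore $\Psi\ge2A_jk_j+Aa_j=b$.

Thus a point mass at $i$, this audit and $c=1/(1-e^{-b})\le1+1/b$ form a plan. Its cost is at most $(1+1/b)(bT^\star+p)$. Take $b=\sqrt{p/T^\star}$.

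*Lower bounds in (a).* For a plan of finite cost, let $m_j$ be $c$ times the expected number of replications of system $j$. Raising $\mu_j$ by more than $\Delta_j+\delta$ makes every other system bad. So (5) gives $m_j\ge(1-q_j)\ell_j$, and summing gives $T\ge H-h$.

For a best system $i$ and $a\in(0,1)$, the choice $n_i=\ell_i/a$ and $n_j=\ell_j/(1-a)$ is feasible for $T^\star$. Optimizing over $a$ gives $\sqrt{T^\star}\le\sqrt h+\sqrt H$, which implies the first inequality.

*Part (b).* If only system $i$ has $\Delta_i<\delta$, then (7) forces $q_i=1$. By (5), $\sum_jm_j(\lambda_j-\mu_j)^2/(2\sigma_j^2)\ge1$ for all $\lambda\in B_i$. Taking the infimum over $\{\lambda_j-\lambda_i>\delta\}$ gives the $j$th constraint defining $T^\star$. Hence $\sum_jm_j\ge T^\star$.

Now let $p=2$ and $\Delta=\mu_1-\mu_2\in[0,\delta)$. Take $r_\pm>(\delta\pm\Delta)/(\sigma_1+\sigma_2)$ and $\lambda^\pm=\mu\pm r_\pm(-\sigma_1,\sigma_2)$. Then $\lambda^+\in B_1$ and $\lambda^-\in B_2$.

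List the standardized outputs $(\mu_1-Y_1)/\sigma_1$ and $(Y_2-\mu_2)/\sigma_2$ in the order generated. Embed them as the unit increments of a Brownian motion $\xi$, whose drift is $0$ under $\theta$ and $\pm r_\pm$ under $\lambda^\pm$. The likelihood ratios are $L^\pm_u=\exp\{\pm r_\pm\xi(u)-r_\pm^2u/2\}$, and they never exceed one simultaneously.

Apply Itô's formula to the continuously differentiable, piecewise smooth function $\varphi(z)=\min\{z,1\}+\log\max\{z,1\}$, which is at most $z$. The stochastic integrand is bounded and $\mathrm E_\theta W<\infty$, so

$$D_\pi(\lambda^\pm)\le1-\mathrm E_\theta\varphi(L^\pm_W)=\frac{r_\pm^2}2\,\mathrm E_\theta\int_0^WI(L_u^\pm>1)\,du.$$

Hence $cW_\pi(\theta)\ge2q_1/r_+^2+2q_2/r_-^2$. Letting $r_\pm$ decrease to their bounds gives $T\ge2(\sigma_1+\sigma_2)^2/(\Delta+\delta)^2=T^\star$.

*Part (c).* For $\delta'>\delta$, let $\lambda_l$ raise the $l$th mean by $\Delta_l+\delta'$, and put $v_l=2\sigma_l^2/(\Delta_l+\delta')^2$. Concavity of the logarithm and (5) give

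$$\mathcal I_\varepsilon\le-\varepsilon\sum_lv_l\,\mathrm E\log L(\lambda_l)=\varepsilon W_\pi.$$

Apply Lemma 6 with $\kappa=1$, and let $\delta'\downarrow\delta$. $\square$

### 4.1 Benchmark Problem

Consider the parallel-planes benchmark of Shen et al. (2021), in which $p=5$, $\delta=1$, and four systems trail the best by exactly one. Take a known common standard deviation of $10$. Then $T^\star=450$ at every covariate, and Theorem 3 gives $450\le T\le550$. For all sufficiently small $\alpha$, the optimal expected effort therefore lies between $165/\alpha$ and $203/\alpha$. Also $H=400$ and $h=200$. So at $\alpha=0.05$, every procedure that is valid for all continuous problems needs more than $1{,}471$ replications on average.

### 4.2 Two Systems with Crossing Means

Assume (A1)–(A3) and $p=2$. Suppose that $G=\mu_1(\boldsymbol X)-\mu_2(\boldsymbol X)$ has a bounded density $f$ that is continuous and positive at zero. Here $T^\star=2(\sigma_1+\sigma_2)^2/(|G|+\delta)^2$, and Theorem 3 gives $0\le T-T^\star\le2\sqrt{2T^\star}+2$. The last bound has mean $O(\log(1/\delta))$, so

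$$\bar T\sim\frac{4(\sigma_1+\sigma_2)^2f(0)}\delta\qquad(\delta\to0).$$

With $\alpha\to0$ first, the optimal effort thus has order $1/(\alpha\delta)$, although the local cost where the systems tie has order $1/\delta^2$. The audit concentrates its replications where the two means differ by $O(\delta)$.

Two questions remain open. One is a closed form for $T$ in general. The other is the optimal effort at moderate $\alpha$, where learning the classifier may cost more than auditing it.
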